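\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\G}{\mathfrak G}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Exponents for Structure Learning in\\ Nested Effects Models under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested Effects Models (NEMs) explain a perturbation screen by a directed graph on the $n$ perturbed genes. Tresch and Markowetz maximize the likelihood of a NEM by visiting all $2^{n(n-1)}$ graphs. We determine how far this search can be improved in the worst case.

Consider binary data with symmetric errors and polynomially many observables. Suppose that a maximum likelihood model mispredicts at most a fraction $\eta\le 1/2$ of the measurements of each observable. First, we find a maximum likelihood model in time $2^{(h+o(1))n^2}$. Here $h=2\eta$ for general graphs and $h=2\eta(1-\eta)$ for acyclic graphs. For transitively closed graphs, $h=2\eta(1-2\eta)$ up to $\eta=1/4$, and $h=1/4$ beyond. Second, we prove that all these exponents are optimal under the Strong Exponential Time Hypothesis (SETH). In particular, exhaustive search has the optimal exponent in each class when the errors are unrestricted. Third, for quantitative data this last conclusion needs only $O(n^2)$ observables and extends to the marginal likelihood.
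\end{abstract}

\section{Introduction}

A perturbation screen silences $n$ genes in turn and records which of $m$ reporters respond. Nested Effects Models \citep{mbs05,mkts07} attach each reporter to one of the genes and describe the spread of a perturbation by a graph on the genes. Both the graph and the attachments have to be estimated.

\citet{tm08} extended these models from transitively closed graphs to all directed graphs. They showed that maximum likelihood returns the true pattern of effects if no measurement contradicts it. For noisy data they enumerate all graphs in Gray code order, spending time linear in $m$ on each. The work per graph is thus small, and a substantial improvement would have to visit fewer graphs.

\paragraph{Between consistent data and exhaustive search}
Their two results lie at opposite ends of a scale. With no errors, the effects can be read off the data. With arbitrary errors, every graph is examined. We ask how the cost of exact inference grows between these ends, and whether it really reaches the size of model space.

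\paragraph{Computational analysis of related problems}
For binary data, fitting a NEM is a constrained form of clustering in the Hamming cube. That clustering problem is NP-hard with two centers \citep{feige14}. With $n$ centers and $k$ errors in total it can be solved in time $2^{O(n\sqrt{k\log(k+n)})}$ times a polynomial \citep{fgp18}, which does not improve on enumeration in our setting once $k\ge n^2$. Making a given graph transitive by few edits is also NP-hard, and is handled by branching on violated triples \citep{bbk09,wknu12}.

Tight exponents are known for Closest String, which has one center and minimizes the largest distance. For binary strings, enumeration is optimal under SETH \citep{afgks23}, and so is a randomized $4^d$ algorithm for radius $d$ \citep{fh26}. A lower bound of the form $2^{\Omega(n^2)}$ was obtained for crosswords by spreading a sparse formula over a grid, at the loss of a constant factor in the exponent \citep{ghlm21}. We cannot afford such a loss: almost every available edge has to carry its own variable. We know of no earlier tight bound for NEMs.

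\paragraph{Overview of this paper}
Section~\ref{sec:def} defines the problem and Section~\ref{sec:main} states the matching bounds. Section~\ref{sec:search} describes the algorithm and Section~\ref{sec:hard} the hard instances. Section~\ref{sec:ext} treats quantitative data, the marginal likelihood and clustering. The proofs are collected in the appendix.

\section{Definition of the search problem}\label{sec:def}

The \emph{actions} are $1,\dots,n$, and there are $m\ge2$ \emph{observables}. An \emph{actions graph} is a matrix $\Gamma\in\{0,1\}^{n\times n}$ with unit diagonal, where $\Gamma_{ia}=1$ denotes an edge $i\to a$. We write $\gamma_a$ for its column $a$ and $e_a$ for the $a$-th unit vector. A \emph{model} is a pair $(\Gamma,\theta)$, where $\theta$ maps observables to actions. It predicts the profile $\gamma_{\theta(s)}$ for observable $s$.

Let $r_s\in\mathbb R^n$ be the vector of log likelihood ratios, effect against no effect, of observable $s$. These vectors are the rows of the ratio matrix $R$. Up to an additive constant, the log likelihood of \citet{tm08} and its maximum over $\theta$ are
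\begin{equation}\label{eq:L}
L(\Gamma,\theta)=\sum_s r_s\cdot\gamma_{\theta(s)},\qquad
L(\Gamma)=\sum_s\max_a\, r_s\cdot\gamma_a .
\end{equation}
Priors are uniform throughout. We call $\max_a r_s\cdot\gamma_a$ the \emph{score} of $s$.

\emph{Binary data} consist of complete profiles $d_s\in\{0,1\}^n$, with one common probability below $1/2$ for false positives and false negatives. After rescaling, $r_s=2d_s-\mathbf 1$, and
\begin{equation}\label{eq:ham}
r_s\cdot\gamma=|d_s|-\dist(d_s,\gamma).
\end{equation}
Here $|d_s|$ is the number of effects and $\dist$ is Hamming distance. So maximizing the likelihood means minimizing the number of mispredicted measurements.

\begin{defi}
A model is \emph{$\eta$-consistent} with binary data if $\dist(d_s,\gamma_{\theta(s)})\le\eta n$ for every observable $s$.
\end{defi}

The case $\eta=0$ is the error-free situation of \citet{tm08}. From now on $\eta\in(0,1/2]$ is a fixed rational number. We let $\G$ be one of three classes of actions graphs, and define its exponent $h(\eta)$ by the following table. Loops are ignored in the definition of acyclic graphs, and transitively closed graphs may contain cycles.
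\[
\begin{array}{l|c|l}
\text{class }\G & \log_2|\G| & h(\eta)\\ \hline
\text{all graphs} & (1+o(1))n^2 & 2\eta\\
\text{acyclic} & (1/2+o(1))n^2 & 2\eta(1-\eta)\\
\text{transitively closed} & (1/4+o(1))n^2 & 2\eta(1-2\eta)\text{ if }\eta\le 1/4,\text{ else }1/4
\end{array}
\]
The count in the last row is the theorem of \citet{kr70} on finite topologies, which correspond to reflexive transitive relations.

\paragraph{Complexity assumption}
SETH \citep{ip01} states that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. All algorithms and reductions in this paper are deterministic.

\section{The cost of exact inference}\label{sec:main}

\begin{thm}\label{thm:upper}
Given binary data, one can compute in time
\[
2^{(h(\eta)+o(1))n^2}\;m^{O(n\log^3 n)}
\]
a model in $\G$ that is at least as likely as every $\eta$-consistent model in $\G$.
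\end{thm}

If some maximum likelihood model is $\eta$-consistent, the output is therefore an exact maximizer. For $m$ polynomial in $n$, the second factor is absorbed by the $o(1)$ term. The resulting exponent cannot be lowered.

\begin{thm}\label{thm:lower}
Assume SETH and let $\varepsilon>0$. No algorithm finds a maximum likelihood model in $\G$ in time $O(2^{(h(\eta)-\varepsilon)n^2})$. This holds even for binary data with $m\le n^{100}$ for which every maximum likelihood model in $\G$ is $\eta$-consistent.
\end{thm}

Since $|\G|=2^{(h(1/2)+o(1))n^2}$, SETH excludes running time $|\G|^{1-\varepsilon}m^{O(1)}$ in all three classes. For general and acyclic graphs, enumeration becomes optimal exactly at $\eta=1/2$. For transitively closed graphs this happens already at $\eta=1/4$.

\section{Actions graph search}\label{sec:search}

The algorithm estimates each column of the graph from a few observables and searches the entries that remain uncertain. This strategy is familiar from clustering and consensus problems \citep{as99,marx08}. To reach the exact exponent we combine it with a partial enumeration and a weighted branching rule.

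\paragraph{Guessing effect frequencies}
Put $\delta=1/\lceil\log_2 n\rceil$ and $\ell=\lceil\delta^{-2}\ln(2n)\rceil$. A \emph{guess} is an $n\times n$ matrix $g$ whose column $a$ is either $e_a$ or the mean of $\ell$ observed profiles, with repetitions allowed. Let $\mu$ be $g$ rounded to the nearest binary matrix. An entry is \emph{doubtful} if $|g_{ia}-1/2|\le\delta$.

\paragraph{Seeds}
In the two restricted classes, the columns of the most upstream actions are cheaper to enumerate than to search.

\begin{lem}\label{lem:seed}
There is a list of partially filled matrices, called seeds, such that every graph in $\G$ completes a seed. Each seed fixes the diagonal and $\nu$ entire columns. In the acyclic case every completion of a seed is acyclic. The value of $\nu$ and the time to generate the list are
\[
\begin{array}{l|l|l}
\text{all graphs} & \nu=0 & 2^{o(n^2)}\\
\text{acyclic} & \nu=\lfloor2\eta n\rfloor & 2^{\nu^2/2+o(n^2)}\\
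\text{transitively closed} & \nu=\lfloor\min(4\eta,1)n\rfloor & 2^{\nu^2/4+o(n^2)}
\end{array}
\]
\end{lem}

\paragraph{Branching}
For each guess and each seed we grow a tree of partially filled matrices, rooted at the seed. The root has cost $0$, and fixing an open entry $(i,a)$ to $x$ adds $|g_{ia}-x|$ to the cost. Nodes of cost greater than
\[
\beta=(\eta+\delta)\,n\,(n-\nu)
\]
are discarded. At any other node we apply the first applicable rule.
\begin{enumerate}
\item If a doubtful entry is open, branch on its two values.
\item Let $\Gamma'$ be obtained by filling all open entries from $\mu$. If $\Gamma'\in\G$, record $\Gamma'$ and end this branch.
\item Otherwise $\G$ is the transitive class, and there are three entries with $\Gamma'_{ij}=\Gamma'_{jk}=1$ and $\Gamma'_{ik}=0$. Sort the open ones among them by decreasing $|g-\mu|$. Create one child for each of these entries. In that child, fix the entry to $1-\mu$ and its predecessors in the sorted order to $\mu$.
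\end{enumerate}
We also record the identity matrix. The output is the recorded graph with the largest $L(\Gamma)$, together with its optimal $\theta$.

\section{Construction of hard data}\label{sec:hard}

We want edges to represent variables and observables to represent clauses. The maximum in (\ref{eq:L}) resembles a disjunction, but it applies the \emph{same} vector $r_s$ to every column. An observable that reads the cells $(i,a)$ and $(i',a')$ also reads $(i',a)$ and $(i,a')$. We therefore fix a small fraction of the cells and place the variables so that all these unwanted readings fall on fixed cells.

Fix an integer $\Delta\ge1$ and a power of two $t\ge4$ with $t>\Delta$. In this construction $n$ is large, and constants in $O(\cdot)$ may depend on $\eta$, $\Delta$ and $t$.

\paragraph{Admissible cells}
Let $M=\lceil n^{2/3}\rceil$ and $H=\lceil n^{3/4}\rceil$, and let $q$ be a prime in $[n^{1/10},2n^{1/10}]$. Let $T$ consist of the last $2Hq^2=O(n^{0.95})$ actions, and let $z$ be the action just before them. Put $p=\min(2\eta,1/2)$ in the transitive case and $p=2\eta$ otherwise. Let
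\[
U=\{1,\dots,\lfloor pn-n^{0.99}\rfloor\}.
\]
The set $B$ of \emph{active} actions is $\{1,\dots,z-1\}\setminus U$ in the transitive case and $\{1,\dots,z-1\}$ otherwise. The other actions are \emph{idle}.

A cell $(i,a)\in U\times B$ is \emph{admissible} if $i\ne a$; in the acyclic case we require $i<a$. Up to $o(n^2)$, the three classes have $pn^2$, $(p-p^2/2)n^2$ and $p(1-p)n^2$ admissible cells. In each case this equals $h(\eta)n^2$.

\paragraph{Free cells}
Cut $U$ into consecutive \emph{bands} of $t^2$ rows. Cut each band into $t$ \emph{strips} of $t$ rows, colored $1,\dots,t$. Cut $B$ into consecutive blocks of $\binom t\Delta$ columns, and label the columns of each block by the $\Delta$-subsets of $\{1,\dots,t\}$. Leftover rows and columns are ignored. A \emph{tile} is a product of a band and a block that contains only admissible cells. The tiles cover all but $O(n)$ admissible cells.

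Within a tile, a strip of color $c$ and a column with label $Z$ meet in $t$ cells. If $c\notin Z$, we call these cells \emph{free}, of \emph{type} $(c,Z)$, and say that they form a \emph{segment}. All types have equally many cells. The total number of free cells is
\begin{equation}\label{eq:free}
N'=(1-\Delta/t)\,(h(\eta)-o(1))\,n^2 .
\end{equation}

\paragraph{The template}
Divide $T$ into $q^2$ \emph{bundles} of $2H$ rows, indexed by $\mathbb F_q^2$. Give each active action $a$ its own polynomial of degree less than $10$ over $\mathbb F_q$. Its \emph{tag} $T_a$ is the union of the $q$ bundles on the graph of this polynomial. Two tags share at most nine bundles. This is the superimposed code of \citet{ks64}.

A \emph{template graph} has $\gamma_a=e_a$ for idle $a$. For active $a$, column $a$ has ones in the rows $\{a,z\}\cup T_a$, arbitrary values in its free cells, and zeros elsewhere. Every template graph belongs to $\G$. Indeed, apart from loops, no edge enters an idle action. In the acyclic case the edges between active actions point forward, and in the transitive case there are none.

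\begin{defi}
An assignment to the free cells, or the corresponding template graph, is \emph{balanced} if each segment contains exactly $t/2$ ones. A CNF formula on the free cells is \emph{separated} if, for any two distinct cells $(i,a)$ and $(i',a')$ in a common clause, column $a$ has no free cell in the strip of row $i'$.
\end{defi}

Clauses are always taken to be nonempty and without repeated variables. In a separated formula, the cells of a clause lie in different strips and different columns.

\begin{lem}\label{lem:place}
Let $\Phi$ be a CNF formula in $N\le N'$ variables, with $N$ large, in which each variable shares a clause with at most $\Delta$ others. In polynomial time one can place all but $2\Delta^2N/t$ variables in distinct free cells, so that every assignment to the unplaced variables leaves a separated formula or falsifies a clause.
\end{lem}

\begin{lem}\label{lem:data}
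Let $\Phi$ be a separated formula with $O(n^2)$ clauses of width at most $\Delta+1$. In polynomial time one can construct binary data with $m\le n^{100}$ such that every maximum likelihood model in $\G$ has the following properties. It is $\eta$-consistent. Up to the order of its columns, its graph is a balanced template graph satisfying as many clauses as any balanced assignment.
\end{lem}

Balance is needed because a binary profile cannot ignore a row. On a balanced graph, the rows unrelated to a clause contribute a known amount, which the tags can cancel. We obtain balance by the prefix flipping of \citet{knuth86}. \citet{afgks23} use the same device for the same purpose with a single center.

\section{Extensions}\label{sec:ext}

\subsection{Quantitative data and the marginal likelihood}

The exponent $100$ arises from simulating real weights by binary profiles. General ratio matrices need far fewer observables. Any ratio matrix can occur: for Gaussian measurements with means $\pm1/2$ and variance one, the log likelihood ratio equals the measurement. We can then also treat the approach of \citet{mbs05}, who average over $\theta$. The resulting marginal log likelihood is
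\[
L^{\rm marg}(\Gamma)=\sum_s\ln\Big(\frac1n\sum_a e^{r_s\cdot\gamma_a}\Big).
\]

\begin{thm}\label{thm:real}
Assume SETH. For every $\varepsilon>0$ there is a $C$ such that neither $L$ nor $L^{\rm marg}$ can be maximized over $\G$ in time $O(|\G|^{1-\varepsilon})$, even if $m\le Cn^2$ and $R$ has integer entries of absolute value at most $n^{15}$.
\end{thm}

For $L$ on general graphs, the order $n^2$ of this bound on $m$ is best possible. Given the observables attached to an action, its best column is found entry by entry. Dynamic programming over the actions and the set of observables attached so far then takes time $3^m$ times a polynomial.

\subsection{Clustering in the Hamming cube}

The proof of Lemma~\ref{lem:data} compares template graphs with all binary $n\times n$ matrices, whatever their diagonal. By (\ref{eq:ham}), the reduction for general graphs and $\eta=1/2$ therefore also applies to the unconstrained clustering problem studied by \citet{fgp18}. Under SETH, one cannot find $n$ centers in $\{0,1\}^n$ that minimize the sum of distances from $n^{100}$ given points in time $O(2^{(1-\varepsilon)n^2})$.

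\section{Discussion}

Under SETH, the enumeration of \citet{tm08} can be improved only in the lower order terms of its exponent, unless the data are restricted. For binary data with polynomially many observables, we have determined exactly how much a bound on the error fraction helps.

\paragraph{Transitivity}
For small $\eta$ all three exponents are $2\eta-O(\eta^2)$, so restricting the graph saves little time. At $\eta=1/2$, transitivity divides the exponent by four. The hard transitive instances use graphs with only two layers, so the lower bound also holds for partial orders.

\paragraph{Scope}
The results are asymptotic and concern exact optimization in the worst case. Our hard data are constructed and do not arise from independent noise. The lower bounds thus leave room for faster methods on random data and for approximate search. We have not tried to minimize the exponent $100$, and we do not know whether $O(n^2)$ binary observables suffice.

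\section*{Appendix: Proofs of Theorems}

\paragraph{Lemma~\ref{lem:seed}} \emph{The seeds can be generated within the stated times.}

\begin{proof}
For general graphs, fix only the diagonal. For acyclic graphs, choose an ordering of the actions, set all backward entries to zero, and choose the first $\nu$ columns. There are at most $n!\,2^{\nu^2/2}$ choices.

For a transitive graph, list the strongly connected components in topological order, and let $P$ consist of the first $\nu$ actions. At most one component $K$ meets both $P$ and its complement; let $K=\emptyset$ if there is none. Components are complete graphs, so the edges entering $P$ from outside are exactly those from $K\setminus P$ to $K\cap P$. The columns of $P$ are therefore determined by $P$, $K$ and a transitive graph on $P$. By the theorem of Kleitman and Rothschild there are at most $4^n2^{\nu^2/4+o(n^2)}$ choices. The transitive graphs can be listed by adding one vertex at a time and testing at most $4^n$ extensions of each graph.
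\end{proof}

\paragraph{Theorem~\ref{thm:upper}} \emph{The algorithm of Section~\ref{sec:search} matches the likelihood of every $\eta$-consistent model in $\G$, in time $2^{(h(\eta)+o(1))n^2}m^{O(n\log^3n)}$.}

\begin{proof}
\emph{Correctness.} Let $(\Gamma^*,\theta^*)$ be an $\eta$-consistent model in $\G$, and let $C_a$ be the set of observables attached to $a$. If $C_a$ is empty, replace column $a$ by $e_a$. This preserves the predictions and membership in each of the three classes.

Let column $a$ of the matrix $f$ be the mean profile of $C_a$, or $e_a$ if $C_a$ is empty. Averaging the consistency condition gives
\[
\sum_i|f_{ia}-\Gamma^*_{ia}|\le\eta n\qquad\text{for every }a.
\]
Draw $\ell$ members of a nonempty $C_a$ independently. By Hoeffding's inequality, their mean differs from column $a$ of $f$ by more than $\delta$ in some entry with probability at most $2ne^{-2\ell\delta^2}<1$. So some guess $g$ is within $\delta$ of $f$ in all entries.

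Take this guess and a seed that $\Gamma^*$ completes. Every node that agrees with $\Gamma^*$ has cost at most $\beta$. If such a node branches, one child also agrees with $\Gamma^*$. For rule 3 this holds because $\Gamma^*$ is transitive and must differ from $\Gamma'$ in one of the three entries, necessarily an open one.

We thus reach a node agreeing with $\Gamma^*$ at which a graph $\Gamma'$ is recorded. Its open entries are not doubtful, so at each of them $\mu_{ia}$ is the binary value nearest to $f_{ia}$. The number of mispredictions of a model $(\Gamma,\theta^*)$ is $\sum_{i,a}|C_a|\,|f_{ia}-\Gamma_{ia}|$. Hence $L(\Gamma',\theta^*)\ge L(\Gamma^*,\theta^*)$.

\emph{Running time.} Fix any guess and seed. Give each node the weight $4^{-\text{cost}}$. Rule 1 replaces a node by children whose total weight is larger by the factor
\[
4^{-g_{ia}}+4^{-(1-g_{ia})}\le 2\cdot4^{-1/2+\delta}=4^\delta .
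\]
In rule 3, let $1/2\ge c_1\ge c_2\ge c_3$ be the sorted values of $|g-\mu|$, as far as they exist. The children have additional costs
\[
1-c_1\ge\tfrac12,\qquad c_1+1-c_2\ge1,\qquad c_1+c_2+1-c_3\ge1 .
\]
The corresponding factor is at most $\frac12+\frac14+\frac14=1$.

The depth is at most $n^2$, so each level has total weight at most $4^{\delta n^2}$. Each surviving node has weight at least $4^{-\beta}$ and at most three children. The tree therefore has $2^{2\eta n(n-\nu)+o(n^2)}$ nodes. After multiplying by the number of seeds, the coefficient of $n^2$ in the exponent is $2\eta$ for general graphs and $2\eta^2+2\eta(1-2\eta)$ for acyclic graphs. For transitive graphs it is $4\eta^2+2\eta(1-4\eta)$ if $\eta\le1/4$, and $1/4$ otherwise. Each of these equals $h(\eta)$. Finally, there are at most $(m^\ell+1)^n$ guesses.
\end{proof}

\paragraph{Lemma~\ref{lem:place}} \emph{All but $2\Delta^2N/t$ variables can be placed in a separated way.}

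\begin{proof}
For each variable $x$, choose a set $\mathcal N(x)$ of exactly $\Delta$ other variables that includes all those sharing a clause with $x$. Take any padding from the $\Delta$ variables that follow $x$ cyclically. Each variable then lies in at most $2\Delta$ of these sets.

Color the variables with uniform, $(2\Delta+2)$-wise independent colors $c(x)\in\{1,\dots,t\}$. Evaluating a random polynomial of degree less than $2\Delta+2$ over a field of characteristic two gives such colors from a sample space of polynomial size. If the colors on $\{x\}\cup\mathcal N(x)$ are distinct, give $x$ the type $(c(x),c(\mathcal N(x)))$. A variable receives no type with probability at most $\binom{\Delta+1}2/t\le\Delta^2/t$.

Let $\tau$ be the number of types. By symmetry, the number of variables of a given type has mean at most $N/\tau$. It is a sum of $N$ indicators, each uncorrelated with all but $O(1)$ others, so its variance is $O(N)$. There are $N'/\tau\ge N/\tau$ cells of that type. Put variables into cells of their own type as long as there is room. The expected number of unplaced variables is at most $\Delta^2N/t+O(\sqrt N)$. Searching the sample space gives a coloring that leaves at most $2\Delta^2N/t$ unplaced.

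Suppose that placed variables $x$ and $y$ share a clause. The strip of $y$ has color $c(y)$, which belongs to the label $c(\mathcal N(x))$ of the column of $x$. So this column has no free cell in that strip.
\end{proof}

\paragraph{Lemma~\ref{lem:data}} \emph{Binary data can force a balanced template graph that satisfies as many clauses as possible.}

\begin{proof}
We specify observables by their vectors $r\in\{\pm1\}^n$. Every score lies in $[-n,n]$ and does not depend on the order of the columns. After two preparatory steps we define four groups of observables.

\medskip\noindent\emph{Selecting columns.}
Let $v$ be a vector that vanishes on $T$. Let $S$ be a nonempty set of at most $\Delta+1$ active actions, with integer offsets $|j_a|\le M$ for $a\in S$. Since $q>9(\Delta+1)$, each $a\in S$ has a bundle in its tag that lies in no other tag of $S$. Extend $v$ to a vector $r$ by filling $T$ with signs as follows. The sum is $2j_a$ on this private bundle of $a$. It is $0$ on the remaining bundles in the tags of $S$, and $-2H$ on all other bundles.

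Consider a template graph in which $u_b=v\cdot\gamma_b$ satisfies $|u_b|\le M$ for all active $b$. For $a\in S$ we have $r\cdot\gamma_a=u_a+2j_a$. An active $b\notin S$ has a bundle outside the tags of $S$, so
\[
r\cdot\gamma_b\le M+2(\Delta+1)M-2H<0 .
\]
If the entries of $v$ outside $T$ are $\pm1$, the best idle column gives exactly $1$, because $r$ has a positive entry in $T$. The score of $r$ is then
\begin{equation}\tag{A.1}\label{eq:select}
\max\Big(1,\ \max_{a\in S}\,(u_a+2j_a)\Big).
\end{equation}

\noindent\emph{Random signs.}
Let $\omega\in\{\pm1\}^U$ have unbiased, $84$-wise independent entries. The polynomial construction used above realizes $\omega$ as a uniform element of an explicit multiset $\Omega$ of size $O(n^{84})$. For $y\in\{0,\pm1\}^U$ we have $\E(\omega\cdot y)^{84}=O(n^{42})$. Markov's inequality gives
\begin{equation}\tag{A.2}\label{eq:tail}
\Pr\big(|\omega\cdot y|>M/2\big)=O(n^{-14}).
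\end{equation}
Some observables below depend on $\omega$. We write $L_k(\Gamma)$ for the expected total score of group $k$, where $\Gamma$ is any binary $n\times n$ matrix. All error terms are uniform in $\Gamma$.

\medskip\noindent\emph{Group 1: idle columns.}
For each idle $a$, take the observable $2e_a-\mathbf 1$. By (\ref{eq:ham}) it scores $1$ if $e_a$ is a column of $\Gamma$, and at most $0$ otherwise. Thus $L_1$ is maximal if all these unit vectors are columns, and smaller by at least $1$ if not.

\medskip\noindent\emph{Group 2: active columns.}
For each active $a$, let $r^a$ equal $\omega$ on the rows of the free cells of column $a$. Elsewhere let it be $+1$ or $-1$ according as the template prescribes $1$ or $0$. With $w=2+2Hq$, every binary vector $\gamma$ satisfies
\[
r^a\cdot\gamma=w-\partial_a(\gamma)+\xi_a(\gamma).
\]
Here $\partial_a(\gamma)$ counts the prescribed entries of column $a$ that $\gamma$ violates. The term $\xi_a(\gamma)$ is the sum of $\omega_i\gamma_i$ over the free rows, and has mean zero.

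Call $\gamma$ \emph{near} $a$ if $\partial_a(\gamma)<H$. Two tags differ in at least $2H$ rows, so a vector is near at most one action. A unit vector is near none. Assume that $L_1(\Gamma)$ is maximal, and let $n_a$ count the columns near $a$. Then $\sum_a n_a\le|B|$.

By (\ref{eq:tail}), with probability $1-O(n^{-13})$ all columns satisfy $|\xi_a|\le M/2$. On this event the columns that are not near $a$ give at most $w-H+M/2$, which is less than $w-1-M/2$. Up to an error $O(n^{-12})$, the expected score of $r^a$ is therefore
\[
\begin{array}{ll}
\text{at most } w-H+M/2 & \text{if } n_a=0,\\
\text{at most } w+M/2 & \text{if } n_a\ge2,\\
\text{at most } w-1 & \text{if } n_a=1 \text{ and the near column has }\partial_a\ge1,\\
\text{equal to } w & \text{if } n_a=1 \text{ and the near column has }\partial_a=0.
\end{array}
\]
Since $\sum_an_a\le|B|$, the second case occurs at most as often as the first. Also $H-M\ge1$. It follows that $L_2=|B|w+O(n^{-11})$ if $\Gamma$ is a template graph up to column order. Otherwise $L_2\le|B|w-1+O(n^{-11})$.

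\medskip\noindent\emph{Group 3: balance.}
We evaluate this group on template graphs. Start with the vector $v$ that equals $\omega$ on $U$, zero on $T$ and $-1$ elsewhere. We alter one entry in one of two ways and then apply the selection step with $S=\{a\}$. In both cases each $u_b$ has the form $\omega\cdot y+O(1)$ with $y\in\{0,\pm1\}^U$. So (\ref{eq:select}) holds with probability $1-O(n^{-13})$. Let $\kappa_a\in\{-1,-2\}$ be the fixed contribution to $u_a$ of the rows outside $U$.

For a free cell $(i,a)$ and a sign $\sigma$, the \emph{linear observable} sets $v_i=\sigma$ and uses the offset $j_a=M$. Its expected score is
\[
\sigma\Gamma_{ia}+\kappa_a+2M+O(n^{-12}).
\]

For two cells $(i,a),(i',a)$ of one segment, with $i<i'$, the \emph{pair observables} set $v_{i'}=-\omega_i$. We take four copies for each offset $j_a=-M,\dots,M$. Summing an arithmetic progression shows that, for integers $|u|\le M$,
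\[
4\sum_{j=-M}^M\max(1,u+2j)=4(2M+1)+(u+2M)^2-(u\bmod2).
\]
Let $X_a$ be the number of ones in the free cells of column $a$. That column has $X_a+2$ ones outside $T$, so $u_a\equiv X_a\pmod2$. Pairwise independence gives
\[
\E(u_a+2M)^2=(\kappa_a+2M)^2+\sum_{l\in U}\Gamma_{la}-2\Gamma_{ia}\Gamma_{i'a}.
\]
The expected total score of the observables for this pair is thus
\[
\text{const}+X_a-2\Gamma_{ia}\Gamma_{i'a}-(X_a\bmod2)+O(n^{-11}).
\]

Group 3 contains the pair observables of all such pairs. Through the terms $X_a$, they give each free cell an integer linear coefficient of size $O(n)$. We add copies of linear observables until that coefficient is $t-1$. The group has $O(n^3)$ members. For binary $x_1,\dots,x_t$,
\[
(t-1)\sum_i x_i-2\sum_{i<i'}x_ix_{i'}=\frac{t^2}4-\Big(\sum_i x_i-\frac t2\Big)^2 .
\]
Write $X_J$ for the number of ones in a segment $J$, and $a(J)$ for its column. We obtain
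\[
L_3=\text{const}-\sum_J\Big[(X_J-t/2)^2+\binom t2\,(X_{a(J)}\bmod2)\Big]+O(n^{-9}).
\]
The sum vanishes on balanced graphs, since $t/2$ is even. On other template graphs it is at least $1$.

\medskip\noindent\emph{Group 4: clauses.}
For each clause, start with $v=+1$ on the odd-numbered bands, $0$ on $T$ and $-1$ elsewhere. For each positive literal, with cell $(i,a)$, overwrite the strip of $i$ by $+1$ in row $i$ and $-1$ in its other rows. For a negative literal use the opposite signs. These strips are distinct.

Consider a balanced template graph. An active column has the same number of ones in each tile that it meets. These tiles occupy at most two runs of consecutive bands. Their contributions cancel in pairs, apart from $O(1)$ terms and the overwritten strips. Hence $u_b=O(1)$ for all active $b$.

Now let $(i,a)$ be the cell of a literal with truth value $\lambda\in\{0,1\}$. Its segment contributes $2\Gamma_{ia}-t/2$ to $u_a$ if the literal is positive, and the negative of this otherwise. Because the formula is separated, $v$ is constant on every other segment of column $a$. Each of those segments contributes a known amount $\pm t/2$. Thus $u_a=2\lambda+c_a$, where $c_a=O(1)$ is computable and is the same for all balanced template graphs. It is even because $u_a$ is even.

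Apply the selection step to the columns of the clause, with offsets $j_a=-c_a/2$. By (\ref{eq:select}), the resulting observable scores $2$ if the clause is satisfied and $1$ if not.

\medskip\noindent\emph{The data set.}
Give the four groups the multiplicities $n^{12}$, $n^9$, $n^4$ and $1$. For every $\omega\in\Omega$, include all observables with these multiplicities, except that groups 2 and 3 are omitted if $\sum_i\omega_i>M/2$. Then $m=O(n^{13}|\Omega|)=O(n^{97})$. Groups 2 and 3 have total multiplicity $O(n^{10})$, so (\ref{eq:tail}) gives
\[
L(\Gamma)/|\Omega|=n^{12}L_1+n^9L_2+n^4L_3+L_4+O(n^{-3}).
\]
For every $\Gamma$ we have $L_2=O(n^2)$, $L_3=O(n^4)$ and $L_4=O(n^3)$.

Compare $\Gamma$ with any balanced template graph. If $L_1(\Gamma)$ is not maximal, $\Gamma$ loses at least $n^{12}-O(n^{11})$. If $L_1$ is maximal but the columns do not form a template graph, it loses at least $n^9-O(n^8)$. If they form an unbalanced template graph, it loses at least $n^4-O(n^3)$. On balanced template graphs, $L/|\Omega|$ equals a constant plus the number of satisfied clauses plus $o(1)$. These graphs all lie in $\G$, so every maximizer over $\G$ has the asserted form.

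Finally, every observable in the data set has at most
\[
|U|/2+M+|T|\le\eta n-1
\]
effects. It is therefore within distance $\eta n$ of every unit vector. A maximum likelihood model has unit vectors among its columns and attaches each observable to a nearest column. So it is $\eta$-consistent.
\end{proof}

\paragraph{Theorem~\ref{thm:lower}} \emph{Under SETH, the exponent $h(\eta)$ cannot be lowered, even for binary data with $m\le n^{100}$ and $\eta$-consistent maximizers.}

\begin{proof}
We use the sparsification lemma \citep{ipz01,ip01}. For all $k$ and $\rho>0$, it writes a $k$-CNF formula in $N$ variables as a disjunction of at most $2^{\rho N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs at most $c(k,\rho)$ times. It takes time $2^{\rho N}N^{O(1)}$.

Suppose that an algorithm runs in time $O(2^{(1-\alpha)h(\eta)n^2})$ on the stated inputs, where $0<\alpha<1$. Let $k$ be arbitrary and sparsify with $\rho=\alpha/4$. Each resulting formula has $O(N)$ clauses, and each variable shares a clause with at most $\Delta=\Delta(k,\alpha)$ others. For a constant $t$ to be chosen, let $n$ be minimal with $N'\ge N$. By (\ref{eq:free}),
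\[
N'=(1+o(1))N,\qquad h(\eta)n^2=\frac{(1+o(1))N}{1-\Delta/t}.
\]
Apply Lemma~\ref{lem:place} and try all assignments to the unplaced variables that falsify no clause. Unused free cells serve as dummy variables.

In each segment, also try all $t+1$ ways of negating the variables in a prefix. As the prefix grows from empty to full, the number of ones in a fixed assignment moves in unit steps from some $X$ to $t-X$. It therefore passes through $t/2$. Hence the original formula is satisfiable if and only if one of the resulting separated formulas has a balanced satisfying assignment.

We decide this by Lemma~\ref{lem:data} and the assumed algorithm. The tags reveal the order of the columns, so the assignment can be read from the output. The total time is $2^{(c+o(1))N}$, where
\[
c=\frac\alpha4+\frac{2\Delta^2}t+\frac{\log_2(t+1)}t+\frac{1-\alpha}{1-\Delta/t}.
\]
For large $t$ we have $c<1-\alpha/2$. Since $\alpha$ does not depend on $k$, this contradicts SETH.
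\end{proof}

\paragraph{Theorem~\ref{thm:real}} \emph{Under SETH, $O(n^2)$ quantitative observables exclude time $O(|\G|^{1-\varepsilon})$ for both $L$ and $L^{\rm marg}$.}

\begin{proof}
Take $\eta=1/2$ and modify the proof of Lemma~\ref{lem:data}. Keep group 1. In group 2 replace $\omega$ by zero, so that its analysis holds with $\xi_a=0$ and no error terms. Omit group 3.

For a clause, let $v$ be $2$ in the rows of its positive literals, $-2$ in the rows of its negative literals, and zero elsewhere. On every template graph, all $u_b$ are $O(1)$. By separation, the column $a$ of a literal with truth value $\lambda$ has $u_a=2\lambda+c_a$ for a known even $c_a$. With offsets $j_a=1-c_a/2$, that column gives $2+2\lambda$. Idle columns give at most $2$, and the other active columns give negative values. The score is thus $4$ if the clause is satisfied and $2$ if not.

Multiply the vectors in groups 1 and 2 by $n^{12}$ and $n^9$ instead of repeating them. As before, every maximizer of $L$ is, up to column order, a template graph that satisfies as many clauses as possible. There are $n$ observables plus one for each clause.

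Now multiply $R$ by $n^3$. Distinct values of $L$ then differ by at least $n^3$, whereas
\[
L(\Gamma)-m\ln n\le L^{\rm marg}(\Gamma)\le L(\Gamma)
\]
and $m\ln n=o(n^3)$. So every maximizer of $L^{\rm marg}$ also maximizes $L$.

We may assume $\varepsilon<1$. Put $\alpha=\varepsilon/2$, and use SETH to choose $k$ such that $k$-SAT has no $O(2^{(1-\alpha/2)N})$ algorithm. After sparsification there are at most $c(k,\alpha/4)N$ clauses, and $N\le n^2$. This fixes $C$. The proof of Theorem~\ref{thm:lower}, without the prefix negations, now gives the contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abboud et~al.(2023)]{afgks23} A. Abboud, N. Fischer, E. Goldenberg, Karthik C. S., and R. Safier. Can you solve Closest String faster than exhaustive search? arXiv:2305.16878, 2023.

\bibitem[Alon and Sudakov(1999)]{as99} N. Alon and B. Sudakov. On two segmentation problems. \emph{J. Algorithms} 33, 1999.

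\bibitem[B\"ocker et~al.(2009)]{bbk09} S. B\"ocker, S. Briesemeister, and G. W. Klau. On optimal comparability editing with applications to molecular diagnostics. \emph{BMC Bioinformatics} 10, 2009.

\bibitem[Feige(2014)]{feige14} U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821, 2014.

\bibitem[Fischer and Habib(2026)]{fh26} N. Fischer and M. Habib. An optimal algorithm for Binary Closest String. arXiv:2605.31417, 2026.

\bibitem[Fomin et~al.(2018)]{fgp18} F. V. Fomin, P. A. Golovach, and F. Panolan. Parameterized low-rank binary matrix approximation. arXiv:1803.06102, 2018.

\bibitem[Gourv\`es et~al.(2021)]{ghlm21} L. Gourv\`es, A. Harutyunyan, M. Lampis, and N. Melissinos. Filling crosswords is very hard. arXiv:2109.11203, 2021.

\bibitem[Impagliazzo and Paturi(2001)]{ip01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.

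\bibitem[Impagliazzo et~al.(2001)]{ipz01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem[Kautz and Singleton(1964)]{ks64} W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inf. Theory} 10, 1964.

\bibitem[Kleitman and Rothschild(1970)]{kr70} D. Kleitman and B. Rothschild. The number of finite topologies. \emph{Proc. Amer. Math. Soc.} 25, 1970.

\bibitem[Knuth(1986)]{knuth86} D. E. Knuth. Efficient balanced codes. \emph{IEEE Trans. Inf. Theory} 32, 1986.

\bibitem[Markowetz et~al.(2005)]{mbs05} F. Markowetz, J. Bloch, and R. Spang. Non-transcriptional pathway features reconstructed from secondary effects of RNA interference. \emph{Bioinformatics} 21, 2005.

\bibitem[Markowetz et~al.(2007)]{mkts07} F. Markowetz, D. Kostka, O. G. Troyanskaya, and R. Spang. Nested effects models for high-dimensional phenotyping screens. \emph{Bioinformatics} 23, 2007.

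\bibitem[Marx(2008)]{marx08} D. Marx. Closest substring problems with small distances. \emph{SIAM J. Comput.} 38, 2008.

\bibitem[Tresch and Markowetz(2008)]{tm08} A. Tresch and F. Markowetz. Structure learning in Nested Effects Models. \emph{Stat. Appl. Genet. Mol. Biol.} 7(1), Article 9, 2008. arXiv:0710.4481.

\bibitem[Weller et~al.(2012)]{wknu12} M. Weller, C. Komusiewicz, R. Niedermeier, and J. Uhlmann. On making directed graphs transitive. \emph{J. Comput. Syst. Sci.} 78, 2012.
\end{thebibliography}

\end{document}
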